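\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\ba}{\bm a}
\newcommand{\bA}{\bm A}
\newcommand{\bB}{\bm B}
\newcommand{\bI}{\bm I}
\newcommand{\bv}{\bm v}
\newcommand{\bz}{\bm z}
\newcommand{\bb}{\bm\beta}
\newcommand{\bt}{\bm\theta}
\newcommand{\bts}{\bm\theta^\ast}
\newcommand{\bxi}{\bm\xi}
\newcommand{\brho}{\bm\rho}
\newcommand{\bD}{\bm\Delta}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
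\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\Nmin}{N_{\min}}
\newcommand{\Nst}{N_{\mathrm{st}}}

\title{Counting the Local Minima that Noise Creates\\
in Demixing from Nonlinear Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A superposition of $s$ atoms from two bases is observed through $m$ Gaussian
measurements, a known saturating link $g$, and symmetric noise $e_i$ of finite
variance. Folded-concave penalties are designed to reduce demixing to an
unpenalized fit on the active atoms. This fit is non-convex, and we ask how
many solutions it has near the truth. Let $M=\sup|g''|$ and
$J_0=\E g'(Z)^2$, with $Z$ standard normal. For large $m/s$, uniqueness is lost
when individual noise values exceed $J_0m/(Ms)$. For the squared loss with
$\mathcal N(0,\sigma^2)$ noise this gives the sharp threshold
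$m_\ast=\sigma Ms\sqrt{2\log s}/J_0$. Above it there is one stationary point.
At $m=\vartheta m_\ast$ with $\vartheta<1$ there are
$\exp(s^{1-\vartheta^2+o(1)})$ local minima, and at every large constant ratio
$m/s$ there are exponentially many. For noise of tail index $p>2$ the
transition occurs at $m\asymp s^{p/(p-1)}$, where the loss has exactly $3^N$
stationary points and $2^N$ local minima, with $N$ asymptotically Poisson. We
also find the largest Huber threshold that restores uniqueness. Under a
beta-min condition, nearly all of these minima are local minima of the SCAD and
MCP demixing programs.
\end{abstract}

\section{Introduction}

An oracle property says that a penalized estimator coincides with the fit one
would compute if the support were known. When the measurements pass through a
saturating front end, this fit is itself a non-convex problem. The data are
\begin{equation}\label{eq:model}
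y_i=g(\inner{\ba_i}{\bm x^\ast})+e_i,\qquad
\bm x^\ast=\bm\Phi\bm w^\ast+\bm\Psi\bz^\ast,\qquad i=1,\dots,m,
\end{equation}
where $\bm\Phi,\bm\Psi$ are orthonormal bases of $\R^n$ and
$(\bm w^\ast,\bz^\ast)$ has $s$ nonzero entries. Takbiri \cite{takbiri} fits
\eqref{eq:model} with a Huber loss and a folded-concave penalty, and gives
conditions under which each localized stationary point solves the unpenalized
problem on the true support. The Huber loss is motivated there by a condition
$\sigma\sup|g''|\lesssim\inf g'^2$ that arises in the analysis of the squared
loss. This suggests a question: \emph{how many solutions does the oracle problem
have, and which relation between curvature and noise decides their number?}

For worst-case data, one sigmoidal neuron can have exponentially many local
minima \cite{ahw}. For random data, Mei, Bai and Montanari \cite{mbm} prove
uniqueness in a ball when $m\gtrsim s\log s$, for models such as sigmoid least
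squares with binary labels. Montanari and Saeed \cite{ms} show that for large
constant $m/s$ the expected number of local minima has zero exponential growth
rate. They assume that the second derivative of the loss is bounded uniformly
in the noise, which fails for least squares in \eqref{eq:model} under Gaussian
noise. Their Kac--Rice approach, also used in \cite{ams,mbb}, controls expected
counts and so does not bound the typical count from below. The mechanism we use
was observed by Luo and Wong \cite{luowong} in a non-rigorous cavity
calculation: in a noisy nonlinear perceptron, the fitted value of a sample can
be a multivalued function of its leave-one-out value. The single-valued version
is the proximal relation of \cite{elkaroui}. A Poisson law for spurious optima
goes back to Reeds \cite{reeds}, for the one-dimensional Cauchy likelihood,
where the extra optima lie far from the truth. We know of no earlier sharp
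uniqueness threshold, or typical count of local minima, for \eqref{eq:model}
with unbounded noise.

\subsection{Contributions}
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{Reduction and counting (Sec.~\ref{sec:reduction}).} The landscape
is equivalent to a weakly coupled family of scalar potentials, one for each
large noise value. We bound the number of its local minima from both sides.
\item \textbf{The curvature--noise condition (Sec.~\ref{ssec:general}).} On the
true support, accuracy needs no such condition, even for the squared loss.
Uniqueness needs one, and it involves the largest clipped noise value
(Theorem~\ref{thm:general}).
\item \textbf{Thresholds and counts
(Secs.~\ref{ssec:gauss}--\ref{ssec:power}).} We find the threshold and the
growth exponent for Gaussian noise (Theorem~\ref{thm:gauss}). In particular,
the conclusion of \cite{ms} fails without bounded curvature. For power-law
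noise we find the limit law of the exact count (Theorem~\ref{thm:power}) and
the critical Huber threshold (Corollary~\ref{cor:huber}).
\item \textbf{Penalized demixing (Sec.~\ref{ssec:pen}).} The minima persist in
the full $2n$-dimensional program (Theorem~\ref{thm:pen}).
\end{enumerate}
The empirical-process estimates are proved in Appendix~\ref{app:uniform}.

\section{Problem Formulation}

\subsection{Model and assumptions}

Put $\bB=[\bm\Phi\ \bm\Psi]$ and $\bb^\ast=(\bm w^\ast,\bz^\ast)$. Let $S$ be
the support of $\bb^\ast$, so that $|S|=s$.

\begin{assumption}[Sensing and signal]
The $\ba_i$ are iid $\mathcal N(\bm0,\bI_n)$, $\norm{\bm x^\ast}=1$, and
$\bB_S^\top\bB_S\succeq\frac12\bI$.
\end{assumption}

\begin{assumption}[Saturating link]\label{as:link}
$g\in C^3(\R)$ and its first three derivatives are bounded, $g'>0$, and $g''$
takes no nonzero value more than twice.
\end{assumption}

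\begin{assumption}[Noise]
The $e_i$ are iid and independent of the $\ba_i$. They have a symmetric density
and variance $\sigma^2<\infty$.
\end{assumption}

These assumptions hold throughout. The condition on $\bB_S$ follows from the
incoherence assumed in \cite{takbiri}, and any other fixed signal norm can be
absorbed into $g$. The links $\tanh$, $\arctan$ and $\operatorname{erf}$
satisfy Assumption~\ref{as:link}.

\subsection{The oracle loss}

Let $h_\delta$ be the Huber function with threshold
$\delta\in[4\sigma,\infty]$, and let $\psi=h_\delta'$ be clipping at
$\pm\delta$. The case $\delta=\infty$ is the squared loss. Until
Sec.~\ref{ssec:pen} we identify $\mathcal X=\operatorname{range}\bB_S$ with
$\R^s$. We write $\bts$ for $\bm x^\ast$ and keep the name $\ba_i$ for the
projections onto $\mathcal X$, which form the rows of $\bA\in\R^{m\times s}$.
The \emph{oracle loss} is
\[
f(\bt)=\frac1m\sum_{i=1}^m\ell_i(\inner{\ba_i}{\bt}),\qquad
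\ell_i(t)=h_\delta(y_i-g(t)).
\]
For a set $I$ of samples, $f_I$ is the part of this sum indexed by $I$, and
$\bA_I$ consists of the corresponding rows.

Fix any radius $R>0$, and call $\bt$ \emph{localized} if
$\norm{\bt-\bts}\le R$. Let $\Nst$ and $\Nmin$ count the localized stationary
points and local minimizers of $f$. We let $s\to\infty$ with $g$, $R$ and the
noise law fixed; $m$, $n$ and $\delta$ may depend on $s$. The abbreviation
w.h.p.\ means with probability tending to one. Set
$u_i=\inner{\ba_i}{\bts}$, $M=\sup|g''|$, $J_0=\E g'(Z)^2$ with
$Z\sim\mathcal N(0,1)$, and
\begin{equation}\label{eq:load}
J=J_0\,\Prob(|e_1|\le\delta),\qquad \kappa=\frac{s}{Jm},\qquad
b_i=\kappa\,\psi(e_i),\qquad \Lambda_i=M|b_i| .
\end{equation}
By Chebyshev's inequality, $\frac{15}{16}J_0\le J\le J_0$.

We use the decomposition of the gradient from \cite{takbiri}. Up to an additive
constant,
\begin{equation}\label{eq:split}
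\ell_i=q_i-\psi(e_i)\,g,\qquad
q_i'(t)=\bigl[\psi(e_i)-\psi(e_i+g(u_i)-g(t))\bigr]g'(t),\qquad q_i(u_i)=0 .
\end{equation}
The function $q_i'$ is bounded and Lipschitz, with constants depending only on
$g$, and $q_i'(t)(t-u_i)\ge0$. If $\delta=\infty$, then $q_i$ does not depend
on $e_i$.

\subsection{The one-sample potential}

Since $g'$ is positive, integrable and Lipschitz, it vanishes at $\pm\infty$.
Taylor's formula and $g'>0$ give Glaeser's inequality
$g''^2\le2\norm{g'''}_\infty g'$. So $g''$ also vanishes at $\pm\infty$, and it
takes both signs. For $x>0$ the set $\{\pm g''>x\}$ is bounded and open with at
most two boundary points, hence an interval. It follows that $\pm g''$ is
positive on one interval, on which it increases strictly up to a point $t_\pm$
and then decreases strictly. In particular,
\begin{equation}\label{eq:glaeser}
\int\frac{|g''|^3}{g'}\le2\norm{g'''}_\infty\int|g''|<\infty .
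\end{equation}
Define
\[
V_{u,b}(t)=\tfrac12(t-u)^2-b\,g(t),\qquad T_b(t)=t-b\,g'(t),
\qquad\text{so that } V_{u,b}'=T_b-u .
\]
If $\max_t b\,g''(t)>1$, then $T_b'<0$ exactly on an interval
$(\tau_b^-,\tau_b^+)$, whose endpoints depend continuously on $b$. The
\emph{bistable region} is the open set
\[
\cB=\bigl\{(u,b):\ \max_t b\,g''(t)>1,\ \ T_b(\tau_b^+)<u<T_b(\tau_b^-)\bigr\}
\subseteq\{M|b|>1\}.
\]
Call $(u,b)$ \emph{regular} if $u$ is a regular value of $T_b$. This excludes
at most two values of $u$ for each $b$. At a regular pair, the stationary
points of $V_{u,b}$ are nondegenerate. They are two minima and one maximum if
$(u,b)\in\cB$, and a single minimum otherwise.

\begin{remark}[Where the potential comes from]
Moving $\inner{\ba_i}{\bt}$ from $u_i$ to $t$ takes a step of length about
$|t-u_i|/\sqrt s$. This raises the loss of the other samples by about
$J(t-u_i)^2/(2s)$, while sample $i$ contributes about $-\psi(e_i)g(t)/m$. The
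sum is $(J/s)V_{u_i,b_i}(t)$. The next section makes this heuristic rigorous.
\end{remark}

\section{Reduction and Counting}\label{sec:reduction}

Fix $\gamma\in(0,\frac12]$ and let $H=\{i:\Lambda_i>1-\gamma\}$ be the set of
\emph{heavy} samples. The constants $C,c$ and those implied by $O(\cdot)$ may
depend on $g$, $R$, $\gamma$ and the noise law. They do not depend on $\delta$
or on the small parameters $\epsilon,\eta,r,\zeta$ below. For $\bv\in\R^H$
define the residuals $\rho_i(\bv)=T_{b_i}(v_i)-u_i$.

\begin{proposition}[Reduction to the heavy samples]\label{prop:red}
For each small $\epsilon>0$ there is $C_\epsilon$ such that the following hold
w.h.p.\ when $m\ge C_\epsilon s$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Every localized stationary point satisfies
$\norm{\bt-\bts}\le C\sqrt{s/m}$.
\item There is $W:\R^H\to\R$ with $\epsilon$-Lipschitz gradient such that
$\bt\mapsto\bA_H\bt$ is a bijection from the localized stationary points of $f$
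onto the stationary points of
\begin{equation}\label{eq:G}
G(\bv)=\sum_{i\in H}V_{u_i,b_i}(v_i)+W(\bv).
\end{equation}
Local minimizers correspond to local minimizers. If $\delta=\infty$, then $W$
is $C^2$ and is determined by $\mathcal F=\sigma(\bA,H,(e_i)_{i\notin H})$, and
the bijection preserves nondegeneracy and Morse index.
\item Let $I\subseteq H$ be a prescribed function of the noise. Suppose that
$m/s\to\infty$, or that $|I|\to\infty$ in probability. Then every stationary
point of $G$ satisfies
\[
\norm{\brho_I(\bv)}\le\epsilon\norm{\bm b_I}
+C\norm{\bm b_{H\setminus I}}_1/\sqrt s .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to obtain $C\epsilon$ in place of $\epsilon$. Take $\eta,r$ and the
set $\cL=\{i:|b_i|\le\eta\}$ of light samples from Lemma~\ref{lem:light}, and
work on the event of that lemma. Let $\cM=\cL^c\setminus H$.

\emph{Localization.} If $|x_i|\le C(1+|e_i|)$ for $i\in\cL^c$, then (L1) and
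(L2) give
\begin{equation}\label{eq:nonlight}
m^{-1}\norm{\bA_{\cL^c}^\top\bm x}\le C\sqrt{s/m}.
\end{equation}
Let $\bD=\bt-\bts$ with $\norm\bD\le R$, and split $\nabla f$ by
\eqref{eq:split}. Use (L5) for the terms $q_i'$, (L1) and (L3) for the light
noise terms, and \eqref{eq:nonlight} for the other noise terms. This gives
\[
\inner{\nabla f(\bt)}{\bD}\ge(c-\epsilon)\norm\bD^2-C\sqrt{s/m}\,\norm\bD ,
\]
which proves (i).

\emph{Extension.} Let
$\varphi(\bD)=f_\cL(\bts+\bD)-f_\cL(\bts)-\inner{\nabla f_\cL(\bts)}{\bD}
-\frac12\bD^\top\bm\Sigma\bD$, with $\bm\Sigma$ as in (L4). By (L3) and (L4),
$\nabla\varphi$ is $2\epsilon$-Lipschitz on $\{\norm\bD\le r\}$. Hence
$\norm{\nabla\varphi}\le2\epsilon r$ and $|\varphi|\le\epsilon r^2$ there. Fix
a smooth $\chi$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$.
Define $\tilde f_\cL$ by replacing $\varphi$ with $\chi(\norm\bD/r)\varphi$.
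Then $\nabla^2\tilde f_\cL=\bm\Sigma+O(\epsilon)$ almost everywhere on $\R^s$.

Put $f_0=\tilde f_\cL+f_\cM$ and $\tilde f=f_0+f_H$. By strong convexity of
$\tilde f_\cL$, (L1) and \eqref{eq:nonlight}, all stationary points of
$\tilde f$ lie within $C\sqrt{s/m}$ of $\bts$. For large $C_\epsilon$ this
distance is below $r/2$, and $\tilde f=f$ on the ball of radius $r/2$. In view
of (i), the localized stationary points of $f$ are exactly the stationary
points of $\tilde f$.

\emph{The Hessian of $f_0$.} Almost everywhere,
\[
\bm Y\coloneqq\nabla^2f_0/J
=\bm\Sigma/J+s^{-1}\bA_\cM^\top\bm\Omega\bA_\cM+O(\epsilon),\qquad
\bm\Omega=\operatorname{diag}(\kappa\ell_i''),\quad
\norm{\bm\Omega}\le1-\gamma+C\kappa .
\]
Let $\bm P$ be the projection orthogonal to $\bts$. By (L2), replacing
$\bA_\cM$ with $\bA_\cM\bm P$ changes $\bm Y$ by $O(\epsilon)$. After this
replacement the main term is block diagonal. It equals $J_1/J$ along $\bts$ and
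is at least $\gamma-O(\epsilon+\kappa)$ on the orthogonal complement. Hence
$c\bI\preceq\bm Y\preceq C\bI$. Moreover, (L2) gives
$\norm{\bA_H\bts}\le\epsilon\sqrt s$ and
$\norm{\bA_H\bA_\cM^\top}\le\epsilon s$, so
\begin{equation}\label{eq:AY}
\norm{\bA_H(\bm Y-\bI)}\le C\epsilon\sqrt s .
\end{equation}

\emph{Partial minimization.} For $\bxi\in\R^H$, let $\Theta(\bxi)$ be the
unique solution of $\nabla f_0(\bt)=(J/s)\bA_H^\top\bxi$. The map $\Theta$ is
$C/\sqrt s$-Lipschitz, and
\begin{equation}\label{eq:nearid}
\bA_H\Theta(\bxi)-\bxi
=(s^{-1}\bA_H\bA_H^\top-\bI)\bxi
-\bA_H\bigl[J^{-1}\nabla f_0(\Theta(\bxi))-\Theta(\bxi)\bigr].
\end{equation}
By (L2) and \eqref{eq:AY}, the right side is $C\epsilon$-Lipschitz in $\bxi$.
So $\bxi\mapsto\bv=\bA_H\Theta(\bxi)$ is a bijection of $\R^H$. Let
\[
Q(\bv)=(s/J)\inf\{f_0(\bt):\bA_H\bt=\bv\}.
\]
By the Lagrange conditions, the infimum is attained only at $\Theta(\bxi)$, and
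$\nabla Q(\bv)=\bxi$. Therefore
$W(\bv)=Q(\bv)-\frac12\norm{\bv-\bm u_H}^2+\kappa\sum_{i\in H}q_i(v_i)$
has a $C\epsilon$-Lipschitz gradient.

With this $W$, and up to a constant, $G(\bv)$ is $s/J$ times the minimum of
$\tilde f$ on the fibre $\{\bA_H\bt=\bv\}$. On each fibre $\tilde f$ is
strongly convex, and its minimizer depends continuously on $\bv$. This gives
the correspondence of stationary points and of local minimizers. If
$\delta=\infty$, then $\tilde f$ and $Q$ are $C^2$. In coordinates adapted to
the fibres, $(J/s)\nabla^2G$ is the Schur complement of a positive definite
block of $\nabla^2\tilde f$. Neither $f_0$ nor the $q_i$ then involve
$(e_i)_{i\in H}$. This proves (ii).

\emph{Residuals.} At a stationary point $\bv$, the vector $\bxi=\nabla Q(\bv)$
has entries $\xi_i=b_ig'(v_i)-\kappa q_i'(v_i)$. Since $|b_i|\ge1/(2M)$ on $H$,
we have $|\xi_i|\le C|b_i|$ and $\sqrt{|I|}\le2M\norm{\bm b_I}$. Let
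$\bxi^\circ$ be $\bxi$ with its entries in $I$ set to zero. Comparing
\eqref{eq:nearid} at $\bxi$ and at $\bxi^\circ$ gives
\[
\brho_I(\bv)=\bA_I\bigl(\Theta(\bxi^\circ)-\bts\bigr)+O(\epsilon\norm{\bm b_I}).
\]
The set
$\mathcal T=\{\Theta(\bxi)-\bts:\bxi_I=\bm0,\ |\xi_i|\le C|b_i|\}$
is determined by the noise and the rows outside $I$. Its radius is at most
$C\sqrt{s/m}$, by (L1), \eqref{eq:nonlight} and strong convexity of
$\tilde f_\cL$. It is a $C/\sqrt s$-Lipschitz image of a box, so by
Sudakov--Fernique its Gaussian width is at most
$C\norm{\bm b_{H\setminus I}}_1/\sqrt s$.

Condition on the noise and the rows outside $I$, so that $\bA_I$ is a standard
Gaussian matrix. Whenever these two bounds on $\mathcal T$ hold, Chevet's
inequality and Gaussian concentration give
\[
\sup_{\bm x\in\mathcal T}\norm{\bA_I\bm x}\le
C\norm{\bm b_{H\setminus I}}_1/\sqrt s+(C\sqrt{s/m}+\epsilon)\sqrt{|I|}
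\]
with probability at least $1-\exp(-c\epsilon^2|I|m/s)$. The case
$I=\emptyset$ is trivial, so (iii) follows.
\end{proof}

The coupling $W$ is small only in operator norm. When $H$ is large it can still
exert a large force on some coordinates, so we cannot simply perturb the minima
of $\sum_iV_{u_i,b_i}$. We instead construct local minimizers of $G$ as global
minimizers of modified functions.

\begin{proposition}[Lower bound]\label{prop:lower}
For every compact $\cK\subset\cB$ there are $\zeta,\epsilon_0>0$ with the
following property. Let $G$ be as in \eqref{eq:G} with $\nabla W$
$\epsilon_0$-Lipschitz, let $I\subseteq H$, and put
$I'=\{i\in I:(u_i,b_i)\in\cK\}$. If $\norm{\brho_I(\bv)}^2\le\zeta^2d$ at every
stationary point, then $G$ has at least $2^{|I'|-d}$ local minimizers.
\end{proposition}

\begin{proof}
By compactness there is $\zeta\in(0,1]$ such that, on $\cK$,
\[
V_{u,b}'(\tau_b^-)\ge4\zeta,\qquad V_{u,b}'(\tau_b^+)\le-4\zeta,\qquad
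\tau_b^+-\tau_b^-\ge\zeta .
\]
\emph{Construction.} Fix a pattern $\bm\omega\in\{\pm1\}^{I'}$. For $i\in I'$,
dropping the index, let $X_-=(-\infty,\tau^-]$ and $X_+=[\tau^+,\infty)$. Put
\[
E(x)=\min_{t\in X_-}[V(t)-xt]-\min_{t\in X_+}[V(t)-xt].
\]
Then $E(x')-E(x)\ge\zeta(x'-x)$ for $x'\ge x$. Let $x_0=-2\zeta\omega_i$, and
replace $V$ by $\bar V=V+E(x_0)\bm1_{X_+}$ on the domain $X_-\cup X_+$. After
doing this for all $i\in I'$, we have a continuous coercive function on a
closed set. Let $\bv$ be a global minimizer.

\emph{One coordinate.} Fix $i\in I'$ and put $x=-\partial_iW(\bv)$. Minimality
along coordinate $i$ gives
\begin{equation}\label{eq:coord}
\bar V(v_i)-xv_i\le\bar V(t)-xt+\tfrac{\epsilon_0}2(t-v_i)^2
\qquad\text{for all }t\in X_-\cup X_+ .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
v_i\in X_-\ \Rightarrow\ x\le x_0+\zeta,\qquad\qquad
v_i\in X_+\ \Rightarrow\ x\ge x_0-\zeta .
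\end{equation}
Suppose that $v_i\in X_-$ and $x>x_1\coloneqq x_0+\zeta$. Let $t$ minimize
$V(t)-x_1t$ on $X_+$. Since $(x-x_1)(t-v_i)\ge0$,
\[
[\bar V(v_i)-xv_i]-[\bar V(t)-xt]\ge E(x_1)-E(x_0)\ge\zeta^2 .
\]
Either $t=\tau^+$ or $V'(t)=x_1\le3$. Either $v_i=\tau^-$ or
$V'(v_i)=x\ge-1$. Since $g'$ is bounded, $0<t-v_i\le C_\cK$. This contradicts
\eqref{eq:coord} if $\epsilon_0<2\zeta^2/C_\cK^2$. The second implication is
symmetric.

\emph{The constraints are inactive.} If $v_i=\tau^-$, one-sided optimality
gives $x\ge V'(\tau^-)\ge4\zeta>x_0+\zeta$, contrary to \eqref{eq:claim}.
Likewise $v_i\ne\tau^+$. So near $\bv$ the modified function is $G$ plus a
constant. Thus $\bv$ is a local minimizer of $G$, and $x=\rho_i(\bv)$.

\emph{Counting.} By \eqref{eq:claim}, $v_i\in X_{\omega_i}$ whenever
$|\rho_i(\bv)|<\zeta$. So $\bv$ determines $\bm\omega$ outside the set
$\{i\in I':|\rho_i(\bv)|\ge\zeta\}$, which has at most $d$ elements. Hence at
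most $2^d$ patterns lead to the same $\bv$.
\end{proof}

For the upper bound we must control coordinates at which the potential is
nearly flat. We do so by integrating over their noise values. Given $\zeta>0$,
call the connected components of $\{T_{b_i}'>\zeta\}$ the \emph{branches} of
sample $i$; there are one or two. Call $i\in H$ \emph{ambiguous} if
$\{|T_{b_i}-u_i|\le\zeta\}$ meets two branches. Let $N_\zeta$ be the number of
ambiguous samples.

\begin{proposition}[Upper bound]\label{prop:upper}
Let $\delta=\infty$, $0<\zeta\le\gamma$, $d\in[0,\infty]$ and $x>0$. Let $\pi$
be the density of $b_1$, and put
$\Xi=m\sup_{M|b|\ge1-\zeta}|b|^3\pi(b)$. Outside an event of probability
$e^{-x}$ the following holds. If $W$ is $C^2$ with
$\norm{\nabla^2W}\le\zeta/2$, and $\norm{\brho_H(\bv)}^2\le\zeta^2d$ at every
stationary point, then $G$ has at most
\[
2^{N_\zeta}\sum_{j\le d}\binom{|H|}{j}\,\exp(C\zeta\Xi+x)
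\]
local minimizers.
\end{proposition}

\begin{proof}
Condition on $\mathcal F$. Assume the hypothesis on $W$, which is
$\mathcal F$-measurable. The $b_i$, $i\in H$, are now iid with density at most
$\pi/p_H$, where $p_H=\Prob(1\in H)$.

\emph{Cells.} At a local minimizer, $T_{b_i}'(v_i)\ge-\zeta/2$ for all $i$. Let
$D=\{i:|T_{b_i}'(v_i)|\le\zeta\}$ be its \emph{flat set}, and write
$D^c=H\setminus D$. Then $\bv_{D^c}$ lies in a product of branches, which we
call a cell. Give each unambiguous sample a default branch: the one meeting
$\{|T_{b_i}-u_i|\le\zeta\}$, or the leftmost if none does. Let $\mathfrak C_D$
be the family of cells in which at most $d$ unambiguous samples leave their
default. This family does not depend on $\bm b_D$, and
$1\le|\mathfrak C_D|\le2^{N_\zeta}\sum_{j\le d}\binom{|H|}j$. Under the
residual hypothesis, every local minimizer has its cell in $\mathfrak C_D$.

\emph{One cell.} Fix $D$, $\bm b_{D^c}$ and a cell $\mathcal C$. Let
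$n(D,\mathcal C)$ count the local minimizers with this flat set and cell. The
set $\{\bv\in\R^D\times\mathcal C:\nabla_{D^c}G(\bv)=\bm0\}$ does not depend on
$\bm b_D$. Any two of its points satisfy
$\zeta\norm{(\bv-\bv')_{D^c}}\le\frac\zeta2\norm{\bv-\bv'}$, and hence
$\norm{(\bv-\bv')_{D^c}}\le\norm{(\bv-\bv')_D}$. If $D=\emptyset$, the set has
at most one point. Otherwise, by the implicit function theorem, it is the graph
of a $1$-Lipschitz $C^1$ map on an open subset of $\R^D$. On this graph the
remaining equations read
\[
b_i=\Gamma_i(\bv_D)\coloneqq\frac{v_i-u_i+\partial_iW(\bv)}{g'(v_i)},
\qquad i\in D .
\]
The Jacobian of $\Gamma$ is
$\operatorname{diag}(1/g'(v_i))\,
[\operatorname{diag}(1-\Gamma_ig''(v_i))+\bm E]$ with $\norm{\bm E}\le\zeta$.
We need only count points where $|1-\Gamma_ig''(v_i)|\le\zeta$ for all
$i\in D$. At such points the determinant is at most
$\prod_{i\in D}2\zeta/g'(v_i)$ in absolute value. Also
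$|\Gamma_i|\ge(1-\zeta)/|g''(v_i)|$, so
$\pi(\Gamma_i)\le8\Xi|g''(v_i)|^3/m$. The area formula and \eqref{eq:glaeser}
give
\[
\E[n(D,\mathcal C)\mid\mathcal F,\bm b_{D^c}]
\le\Bigl(\frac{16\zeta\Xi}{mp_H}\int\frac{|g''|^3}{g'}\Bigr)^{|D|}
\le\Bigl(\frac{C\zeta\Xi}{mp_H}\Bigr)^{|D|}.
\]
\emph{Assembly.} Let
$X=\sum_D|\mathfrak C_D|^{-1}\sum_{\mathcal C\in\mathfrak C_D}n(D,\mathcal C)$
if the hypothesis on $W$ holds, and $X=0$ otherwise. Then
$\E[X\mid\mathcal F]\le(1+C\zeta\Xi/(mp_H))^{|H|}$. Since $|H|$ is binomial
with parameters $m$ and $p_H$, we get
$\E X\le(1+C\zeta\Xi/m)^m\le e^{C\zeta\Xi}$. The number of local minimizers is
at most $X\max_D|\mathfrak C_D|$, and Markov's inequality finishes the proof.
\end{proof}

\section{Landscape Theory}

\subsection{The curvature--noise condition}\label{ssec:general}

\begin{theorem}[Accuracy, uniqueness and multiplicity]\label{thm:general}
For each $\gamma\in(0,\frac12]$ there are $C,C',c>0$ such that the following
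hold w.h.p.\ when $m\ge C's$ and $\delta\in[4\sigma,\infty]$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Every localized stationary point satisfies
$\norm{\bt-\bts}\le C\sqrt{s/m}$.
\item $\Nst=\Nmin=1$ whenever
\begin{equation}\label{eq:cond}
M\max_i|\psi(e_i)|\le(1-\gamma)\,J\,m/s .
\end{equation}
\item Let $k=\#\{i:1+\gamma\le\Lambda_i\le2\}$. Suppose that $k\to\infty$ in
probability and that $(\sum_{i\in H}\Lambda_i)^2\le cks$ w.h.p. Then
$\Nmin\ge e^{ck}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Proposition~\ref{prop:red}(i). Under \eqref{eq:cond} the set $H$ is
empty, so $\R^H$ is a single point and Proposition~\ref{prop:red}(ii) gives
(b).

For (c), choose a sign $\varsigma$ with $\max_t\varsigma g''(t)=M$. Let $\cK$
consist of the pairs with $1+\gamma\le\varsigma Mb\le2$ and $u$ in the closed
middle third of $(T_b(\tau_b^+),T_b(\tau_b^-))$. Let
$I=\{i:1+\gamma\le\Lambda_i\le2\}$. Given the $|e_i|$, the pairs $(u_i,b_i)$
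with $i\in I$ fall in $\cK$ independently, each with probability at least some
$c_1>0$. So $|I'|\ge c_1k/2$ w.h.p. By Proposition~\ref{prop:red}(iii),
$\norm{\brho_I}^2\le C(\epsilon^2+c)k$ at all stationary points. For small
$\epsilon$ and $c$, Proposition~\ref{prop:lower} applies with $d=c_1k/4$.
\end{proof}

\subsection{Gaussian noise}\label{ssec:gauss}

\begin{theorem}[Sharp threshold for least squares]\label{thm:gauss}
Let $\delta=\infty$ and $e_i\sim\mathcal N(0,\sigma^2)$ with any fixed
$\sigma>0$. Put
\[
m_\ast=\frac{\sigma M}{J_0}\,s\sqrt{2\log s}.
\]
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $\liminf m/m_\ast>1$, then $\Nst=\Nmin=1$ w.h.p.
\item If $m/m_\ast\to\vartheta\in(0,1)$, then
$(\log\log\Nmin)/\log s\to1-\vartheta^2$ in probability.
\item There is $\alpha_0$ such that, if $m/s\to\alpha\in[\alpha_0,\infty)$,
then $\Nmin\ge e^{c_\alpha s}$ w.h.p.\ for some $c_\alpha>0$.
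\end{enumerate}
\end{theorem}

\begin{proof}
(a) W.h.p.\ $\max_i|e_i|\le\sigma\sqrt{2\log m}$. Since $\sqrt{\log m}/m$ is
decreasing and $\log m_\ast\sim\log s$, condition \eqref{eq:cond} holds for
small $\gamma$.

(b) Here $m=s^{1+o(1)}$, and for fixed $x>0$,
$\Prob(\Lambda_1>x)=s^{-x^2\vartheta^2+o(1)}$. Take $\gamma\le0.1$ with
$(1+\gamma)\vartheta<1$. W.h.p.\ $\max_i\Lambda_i\le2/\vartheta$ and
\[
k=s^{1-(1+\gamma)^2\vartheta^2+o(1)},\qquad
|H|=s^{1-(1-\gamma)^2\vartheta^2+o(1)} .
\]
Since $2(1-\gamma)^2>(1+\gamma)^2$, we have
$(\sum_H\Lambda_i)^2=o(ks)$. Theorem~\ref{thm:general}(c) gives
$\log\Nmin\ge ck$. For the upper bound, use Propositions~\ref{prop:red} and
\ref{prop:upper} with $\zeta=\gamma$, $d=\infty$ and $x=\log s$. We have
$\Xi=s^{1-(1-\gamma)^2\vartheta^2+o(1)}$, so
$\log\Nmin\le|H|\log4+C\Xi+\log s\le s^{1-(1-\gamma)^2\vartheta^2+o(1)}$. Now
let $\gamma\to0$.

(c) Take $\gamma=0.1$ and $t=J_0\alpha/(\sigma M)$. By the law of large
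numbers,
\[
\frac ks\to\alpha\,\Prob(1.1t\le|Z|\le2t),\qquad
\frac1s\sum_{i\in H}\Lambda_i\to\frac\alpha t\,\E\bigl[|Z|;\,|Z|>0.9t\bigr].
\]
As $\alpha\to\infty$, these limits are $e^{-(0.605+o(1))t^2}$ and
$e^{-(0.405+o(1))t^2}$. Since $0.81>0.605$, Theorem~\ref{thm:general}(c)
applies for all large $\alpha$.
\end{proof}

\subsection{Power-law noise}\label{ssec:power}

In this subsection the noise density is asymptotic to $c_e|t|^{-p-1}$ as
$|t|\to\infty$, with $p>2$ and $c_e>0$. Student's $t_p$ law is an example. Let
$\phi$ be the standard normal density, and put
\[
N=\#\{i:(u_i,b_i)\in\cB\},\qquad
\mu=\frac{s^p}{m^{p-1}}\cdot\frac{c_e}{J_0^{\,p}}
\iint_\cB\frac{\phi(u)}{|b|^{p+1}}\,du\,db .
\]

\begin{theorem}[Exact count]\label{thm:power}
Let $\delta=\infty$ and $m/s\to\infty$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $\mu\to\mu_0\in[0,\infty)$, then $N$ converges in law to
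$\mathrm{Poisson}(\mu_0)$. W.h.p.\ all localized stationary points are
nondegenerate, and exactly $\binom Nj2^{N-j}$ of them have Morse index $j$. In
particular,
\[
\Nst=3^N,\qquad\Nmin=2^N\quad\text{w.h.p.},\qquad\text{and}\qquad
\Prob(\Nst=1)\to e^{-\mu_0}.
\]
\item If $\mu\to\infty$, then $\mu^{-1}\log_2\Nmin\to1$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\gamma=\frac12$. Let $\nu$ be the finite measure on $\{M|b|\ge\frac12\}$
with density proportional to $\phi(u)|b|^{-p-1}$, normalized by $\nu(\cB)=1$.
Since $\kappa\to0$, the intensity $m\phi(u)\pi(b)$ of the pairs $(u_i,b_i)$ is
$(1+o(1))\mu$ times the density of $\nu$, uniformly on this set. By
Proposition~\ref{prop:red} with $I=H$, for each fixed small $\epsilon$ we have
w.h.p.
\begin{equation}\label{eq:small}
\norm{\nabla^2W}\le\epsilon,\qquad
\norm{\brho_H(\bv)}\le\epsilon\norm{\bm b_H}\ \text{ at all stationary points
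of }G .
\end{equation}

(a) The variable $N$ is binomial with mean $(1+o(1))\mu$, which gives the
Poisson limit. Similarly, the configuration $(u_i,b_i)_{i\in H}$ converges in
total variation to a Poisson process of intensity $\mu_0\nu$. This process is
almost surely finite and consists of regular pairs.

Fix such a configuration. The function $G_0=\sum_HV_{u_i,b_i}$ has only
nondegenerate stationary points, and their indices have generating polynomial
$(2+z)^N$. Assume \eqref{eq:small} with $\epsilon\norm{\bm b_H}\le1$. Every
stationary point of $G$ then lies in the compact set $\{\norm{\brho_H}\le1\}$.
There is at least one, because $G$ is coercive, and there
$\nabla W=-\brho_H$. So $\nabla W$ and $\nabla^2W$ tend to zero uniformly on
that set as $\epsilon\to0$. Recall that $\nabla G_0=\brho_H$. By the inverse
function theorem, for small $\epsilon$ the function $G$ has exactly one
stationary point near each stationary point of $G_0$, and no others. These
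points are nondegenerate and have the same indices.

The required smallness of $\epsilon$ is locally uniform in the configuration.
So the limiting probability that it fails tends to zero with $\epsilon$. This
proves (a).

(b) We have $\Xi\le C\mu$ for all $\zeta\le\frac12$, and $|H|\le C\mu$ w.h.p.
Given $H$, the $b_i$ with $i\in H$ are iid with density at most
$C|b|^{-p-1}$. As $p>2$, their squares are uniformly integrable, so
$\norm{\bm b_H}^2\le C\mu$ w.h.p.

\emph{Lower bound.} Let $\cK\subset\cB$ be compact. W.h.p.\ it contains
$(\nu(\cK)+o(1))\mu$ of the pairs. By \eqref{eq:small} and
Proposition~\ref{prop:lower},
\[
\log_2\Nmin\ge\bigl(\nu(\cK)-C\epsilon^2/\zeta^2-o(1)\bigr)\mu ,
\]
where $\zeta$ depends only on $\cK$. Let $\epsilon\to0$, and then let $\cK$
exhaust $\cB$.

\emph{Upper bound.} If $(u,b)\notin\cB$ is regular and $\zeta$ is small, then
$\{|T_b-u|\le\zeta\}$ is an interval on which $T_b'>\zeta$. Such a pair is not
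ambiguous. By dominated convergence, $N_\zeta\le(1+o_\zeta(1))\mu$ w.h.p.,
where $o_\zeta(1)\to0$ as $\zeta\to0$. Apply Proposition~\ref{prop:upper} with
$d=C\epsilon^2\mu/\zeta^2$ and $x=\sqrt\mu$. If $\epsilon$ is small in terms of
$\zeta$, the binomial sum is at most $e^{\zeta\mu}$. Hence
$\log_2\Nmin\le(1+o_\zeta(1))\mu$ w.h.p.
\end{proof}

\begin{corollary}[Critical Huber threshold]\label{cor:huber}
Suppose that $s\ll m\ll s^{p/(p-1)}$, and let
$\delta=\vartheta J_0m/(Ms)$ with $\vartheta>0$ fixed. If $\vartheta<1$, then
$\Nst=1$ w.h.p. If $\vartheta>1$, then $\Nmin\ge e^{c_\vartheta\mu}$ w.h.p.\
for some $c_\vartheta>0$.
\end{corollary}

\begin{proof}
Since $\delta\to\infty$, we have $J\to J_0$ and
$\Lambda_i=(1+o(1))\min\{\vartheta,\,Ms|e_i|/(J_0m)\}$. If $\vartheta<1$, then
\eqref{eq:cond} holds for small $\gamma$. If $\vartheta>1$, take
$\gamma<\vartheta-1$. W.h.p.\ both $k$ and $\sum_H\Lambda_i$ are then of order
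$\mu$. Since $\mu\to\infty$ and $\mu/s\to0$, Theorem~\ref{thm:general}(c)
applies.
\end{proof}

\subsection{The penalized program}\label{ssec:pen}

We return to $\ba_i\in\R^n$ and to the objective of \cite{takbiri},
\[
F(\bb)=\frac1m\sum_{i=1}^m\ell_i(\inner{\ba_i}{\bB\bb})
+\sum_{j=1}^{2n}P_\lambda(\beta_j).
\]
The penalty is even, satisfies $P_\lambda(0)=0$ and $P_\lambda'(0^+)=\lambda$,
and is constant on $[a\lambda,\infty)$. SCAD and MCP are of this type. Each
$\bt\in\mathcal X$ equals $\bB\bb(\bt)$ for a unique $\bb(\bt)$ supported in
$S$.

\begin{theorem}[Persistence]\label{thm:pen}
There is $C$ such that the following holds w.h.p.\ when $m\ge Cs$,
$\lambda\ge C\sqrt{\log(n)/m}$ and
$\min_{j\in S}|\beta_j^\ast|\ge2(a+1)\lambda$. For all but a fraction $1/n$ of
the localized local minimizers $\bt$ of $f$, the vector $\bb(\bt)$ is a local
minimizer of $F$ with support $S$. (If $\Nmin=\infty$, this is to be read as
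``for infinitely many''.) The same holds for stationary points.
\end{theorem}

\begin{proof}
Write $\ba_i=\ba_i^{\mathcal X}+\ba_i^\perp$. Replace each
$\ba_i^{\mathcal X}$ by $\bm O\ba_i^{\mathcal X}$, where $\bm O$ is an
independent Haar rotation of $\mathcal X$ fixing $\bts$. This preserves the law
of the data and moves each stationary point $\bt$ to $\bm O\bt$. Condition on
$(\ba_i^{\mathcal X},e_i)_{i\le m}$. Assume that Theorem~\ref{thm:general}(a)
holds and that $\sum_ie_i^2\le2\sigma^2m$. Fix a localized stationary point
$\bt$, and let $\bb=\bb(\bm O\bt)$.

\emph{On the support.} We have $\bm O\bt=(1+t)\bts+\bt^\perp$ with
$|t|\le\frac12$. Here $\bt^\perp$ is uniform on a sphere of radius
$O(\sqrt{s/m})$ in a space of dimension $s-1$. The rows of the pseudoinverse of
$\bB_S$ have norm at most $\sqrt2$. So for each $j\in S$,
$|\beta_j-(1+t)\beta_j^\ast|<\lambda$ with probability at least
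$1-2e^{-cm\lambda^2}$. In that case $|\beta_j|>a\lambda$.

\emph{Off the support.} The gradient of the loss in $\R^n$ at $\bm O\bt$ is
$m^{-1}\sum_i\ell_i'\ba_i^\perp$, since its component in $\mathcal X$ vanishes.
It is a centered Gaussian vector with covariance $O(1/m)$ in operator norm. So
each partial derivative of the loss in $\bb$ is at most $\lambda/2$ in absolute
value, with probability at least $1-2e^{-cm\lambda^2}$.

\emph{Assembly.} For large $C$, all these events hold together with probability
at least $1-n^{-2}$. The penalty is then locally constant on $S$ and dominates
the gradient off $S$. Thus $\bb$ is stationary for $F$, and for all small $\bD$,
\[
F(\bb+\bD)\ge F(\bb+\bD_S)+\tfrac\lambda4\norm{\bD_{S^c}}_1 .
\]
So $\bb$ is a local minimizer if $\bt$ is one. By Markov's inequality, the
fraction of points that fail exceeds $1/n$ with probability at most $1/n$. For
an infinite set, apply Fatou's lemma along a sequence of its points. Finally,
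$n\ge s/2\to\infty$.
\end{proof}

\begin{remark}[Scope]
Suppose that the nonzero coefficients have comparable sizes. The hypotheses of
Theorem~\ref{thm:pen} can then be met once $m\gg s\log n$. Under power-law
noise with $s\log n\ll m\ll s^{p/(p-1)}$, the squared-loss program therefore
has at least $2^{(1-o(1))\mu}$ local minimizers. Each of them has the correct
support and error $O(\sqrt{s/m})$. The Gaussian threshold $m_\ast$ lies below
$s\log n$, so Theorem~\ref{thm:gauss} concerns only the unpenalized fit. We do
not count stationary points of $F$ that have another support or a nonzero entry
of size at most $a\lambda$.
\end{remark}

\section{Conclusion}

With a saturating link, the accuracy of the oracle fit needs only finite noise
variance. Its uniqueness is decided by the largest clipped noise values,
through \eqref{eq:cond}. For least squares this puts the threshold at
$\sigma Ms\sqrt{2\log s}/J_0$ under Gaussian noise and at order $s^{p/(p-1)}$
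under power-law noise. In the latter window each bistable sample doubles the
number of local minima. Clipping below $J_0m/(Ms)$ removes the effect. Our
results are asymptotic and assume that $m/s$ is large. Open problems include
the critical window for Gaussian noise, the number of saddle points when
$\mu\to\infty$, and non-Gaussian sensing.

\appendix
\section{Uniform bounds}\label{app:uniform}

We use Gaussian concentration, singular value and sample covariance bounds for
sub-Gaussian matrices, and the VC uniform law of large numbers, all as in
\cite{vershynin}. The Sudakov--Fernique inequality \cite[Thm.~2.2.3]{adler}
states that $\E\sup X\le\E\sup Y$ for Gaussian processes with equal means and
$\E(X_t-X_{t'})^2\le\E(Y_t-Y_{t'})^2$. One consequence is Chevet's inequality:
for a standard Gaussian matrix $\bm G$ with $k$ rows,
$\E\sup_{\bm x\in\mathcal T}\norm{\bm G\bm x}$ is at most the Gaussian width of
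$\mathcal T$ plus $\sqrt k\,\sup_{\mathcal T}\norm{\bm x}$.

\begin{lemma}[Weighted tails]\label{lem:tail}
Let $0\le w_i\le\bar w$ be deterministic and let $K\ge1$. With probability at
least $1-e^{-s/2}$,
\[
\sup_{\norm\bz=1}\sum_iw_i\inner{\ba_i}\bz^2\,\bm1\{|\inner{\ba_i}\bz|>2K\}
\le8e^{-K^2/2}\sum_iw_i+32\,\bar ws .
\]
\end{lemma}

\begin{proof}
Let $\mathcal E=\{(\sqrt{w_i}\,x_i)_i:\norm{\bm x}\le1\}$. The left side is at
most $4U^2$, where
\[
U=\sup_{\norm\bz=1}\Bigl(\sum_iw_i(|\inner{\ba_i}\bz|-K)_+^2\Bigr)^{1/2}
=\sup_{\norm\bz=1,\ \bm x\in\mathcal E}
\bigl[\inner{\bm x}{\bA\bz}-K\norm{\bm x}_1\bigr].
\]
The increments of this process have variance
$\norm{\bm x-\bm x'}^2+\inner{\bm x}{\bm x'}\norm{\bz-\bz'}^2$, and
$\inner{\bm x}{\bm x'}\le\bar w$. Compare it with
$\inner{\bm x}{\bm Z}+\sqrt{\bar w}\inner{\bz}{\bm Z'}-K\norm{\bm x}_1$, for
independent standard Gaussian vectors $\bm Z,\bm Z'$. Since
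$\E(|Z|-K)_+^2\le e^{-K^2/2}$, Sudakov--Fernique gives
$\E U\le(e^{-K^2/2}\sum_iw_i)^{1/2}+\sqrt{\bar ws}$. Finally, $U$ is
$\sqrt{\bar w}$-Lipschitz in $\bA$, so $U\le\E U+\sqrt{\bar ws}$ with the
stated probability.
\end{proof}

\begin{lemma}[Light samples]\label{lem:light}
For each $\epsilon\in(0,1)$ there are $\eta\in(0,\frac1{2M})$, $r\in(0,R]$ and
$C_\epsilon$ such that the following hold w.h.p.\ when $m\ge C_\epsilon s$.
Here $\cL=\{i:|b_i|\le\eta\}$.
\begin{enumerate}[label=(L\arabic*),leftmargin=3em]
\item $\sum_ie_i^2\le2\sigma^2m$ and $\norm{\nabla f_\cL(\bts)}\le C\sqrt{s/m}$.
\item $\norm{s^{-1}\bA_{\cL^c}\bA_{\cL^c}^\top-\bI}\le\epsilon$ and
$\norm{\bA_{\cL^c}\bts}\le\epsilon\sqrt s$.
\item For all localized $\bt$,
$\norm{m^{-1}\sum_{i\in\cL}\psi(e_i)g''(\inner{\ba_i}\bt)\ba_i\ba_i^\top}
\le\epsilon$.
\item For almost all $\bt$ with $\norm{\bt-\bts}\le r$,
$\norm{m^{-1}\sum_{i\in\cL}q_i''(\inner{\ba_i}\bt)\ba_i\ba_i^\top-\bm\Sigma}
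\le\epsilon$, where
\[
\bm\Sigma=J\bI+(J_1-J)\,\bts(\bts)^\top,\qquad
J_1=\Prob(|e_1|\le\delta)\,\E[Z^2g'(Z)^2].
\]
\item For all localized $\bt$,
$m^{-1}\sum_{i=1}^mq_i'(\inner{\ba_i}\bt)\inner{\ba_i}{\bt-\bts}
\ge c\norm{\bt-\bts}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We choose a large truncation level $K$ first, then $\eta$ and $r$, and finally
$C_\epsilon$.

(L1) The first claim is the law of large numbers. Next,
$\nabla f_\cL(\bts)=-m^{-1}\sum_\cL\psi(e_i)g'(u_i)\ba_i$. Given the $u_i$ and
$e_i$, its part orthogonal to $\bts$ is Gaussian with variance at most $C/m$ in
each coordinate. Its part along $\bts$ has mean zero, by symmetry of the noise,
and variance at most $C/m$.

(L2) By (L1), $|\cL^c|\le\norm{\bm b}^2/\eta^2\le Cs^2/(m\eta^2)$. This is at
most $\epsilon^2s/100$ for large $C_\epsilon$. Given the noise, $\bA_{\cL^c}$
is a standard Gaussian matrix, and both claims follow.

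(L3) Condition on the $|e_i|$. Then
$\psi(e_i)\bm1\{i\in\cL\}=\varsigma_iw_i$ with independent uniform signs
$\varsigma_i$, where $0\le w_i\le\eta Jm/s$ and $\sum_iw_i^2\le2\sigma^2m$. We
bound the quadratic form at a unit vector $\bz$. Split $\inner{\ba_i}\bz^2$
into $\min\{\inner{\ba_i}\bz^2,4K^2\}$ and a remainder. By
Lemma~\ref{lem:tail}, the remainder contributes at most $C(e^{-K^2/2}+\eta)$.

The function $\Upsilon(x,t)=g''(x)\min\{t^2,4K^2\}$ is bounded by $CK^2$, is
$CK^2$-Lipschitz, and vanishes at $t=0$. Put
\[
U=\sup_{\norm{\bt-\bts}\le R,\ \norm\bz\le1}
\Bigl|\sum_i\varsigma_iw_i\Upsilon(\inner{\ba_i}\bt,\inner{\ba_i}\bz)\Bigr| .
\]
In bounding $\E U$ we may replace the signs by standard Gaussians and drop the
absolute value, at the cost of a constant factor. Given $\bA$, apply
Sudakov--Fernique with the process
$CK^2\sum_iw_i(Z_i\inner{\ba_i}\bt+Z_i'\inner{\ba_i}\bz)$. This gives
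$\E U\le CK^2\sqrt{ms}$. Changing one pair $(\varsigma_i,\ba_i)$ changes $U$ by
at most $CK^2w_i$, so $\operatorname{Var}U\le CK^4m$ by the Efron--Stein
inequality. Hence $U/m\le CK^2\sqrt{s/m}$ w.h.p. The sum of the two
contributions is at most $\epsilon$ for suitable $K$, $\eta$ and $C_\epsilon$.

(L4) The vectors $\bm1\{|e_i|\le\delta\}g'(u_i)\ba_i$, $i\le m$, are iid and
sub-Gaussian with second moment matrix $\bm\Sigma$. Their empirical second
moment matrix is w.h.p.\ within $C\sqrt{s/m}$ of $\bm\Sigma$. We compare it
with the matrix in (L4), using $\norm\bA^2\le9m$.

Call $i$ \emph{exceptional} at $\bt$ if $i\notin\cL$, or
$|\inner{\ba_i}{\bt-\bts}|>\sqrt r$, or
$\bigl||e_i|-\delta\bigr|\le\norm{g'}_\infty\sqrt r$. For all other $i$,
differentiating \eqref{eq:split} gives
$q_i''(\inner{\ba_i}\bt)=\bm1\{|e_i|\le\delta\}g'(u_i)^2+O(\sqrt r)$. For
exceptional $i$ both coefficients are bounded. W.h.p., and uniformly in $\bt$,
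the fraction of exceptional samples is at most
\[
\omega=\frac sm+9r
+\sup_x\Prob\bigl(\bigl||e_1|-x\bigr|\le\norm{g'}_\infty\sqrt r\bigr)+o(1).
\]
The supremum tends to zero with $r$, because the noise has a density. By
Lemma~\ref{lem:tail} with unit weights, the two matrices differ by at most
$C(\sqrt r+K^2\omega+e^{-K^2/2}+s/m)$. This is below $\epsilon/2$ for suitable
$K$, $r$ and $C_\epsilon$.

(L5) For a unit vector $\bz$, the event
$\{|e_i|\le2\sigma,\ |u_i|\le3,\ \frac14\le|\inner{\ba_i}\bz|\le3\}$ has
probability above $\frac12$. These events form a class of VC dimension $O(s)$.
So w.h.p., for every $\bz$, at least $m/4$ samples satisfy it. Take $\bz$ in
the direction of $\bt-\bts$. For such a sample,
$t=\inner{\ba_i}{\bt-\bts}$ satisfies $\norm{\bt-\bts}/4\le|t|\le3R$. Since
$\delta\ge4\sigma$ and $g'$ is bounded below on compact sets,
\[
q_i'(u_i+t)\,t\ge c\min\{c|t|,2\sigma\}\,|t|\ge c'\norm{\bt-\bts}^2 .
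\]
All other summands are nonnegative.
\end{proof}

\end{document}
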